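\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\PMM}{\mathrm{PMM}}
\newcommand{\SLS}{\mathrm{SLSE}}
\newcommand{\OLS}{\mathrm{OLS}}
\newcommand{\dto}{\xrightarrow{\,d\,}}
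\DeclareMathOperator{\tr}{tr}

\title{\bfseries The Order Dichotomy in Design for Polynomial Maximization:\\
a Short Proof from Two Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zabolotnii (2026) showed that when regression errors are symmetric, with constant variance and a
dose-dependent shape, second-order estimators keep the optimal designs of ordinary least squares
($\OLS$), while the degree-three Polynomial Maximization Method ($\PMM_3$) can have different ones.
We give a shorter, self-contained proof of this order dichotomy, for the same estimators and under
the same hypotheses. It rests on two identities. The first, $q(-3u)=-8q(3u/2)$ for
$q(t)=t-u-bt^3$, locates the $\PMM_3$ root in every sample. It replaces the separate arguments for
existence, consistency, rate and estimated coefficients, and the limiting variance comes out as a
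residual variance. The second shows that reweighting the $\OLS$ $A$-optimal design lowers the
$A$-criterion by a positive multiple of the variance of $\sqrt{g}$ over that design, where $g$ is
the variance-reduction field. For quadratic regression on $[0,1]$ the optimal designs therefore
differ whenever $g(0)\ne g(1)$. This proves the separation for symmetric Beta errors, which had
rested on a numerical computation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a dose--response experiment one chooses the doses and the share of the observations taken at
each. If the mean is fitted by ordinary least squares and the error variance is constant, the best
choice does not depend on the shape of the error law. It may do so for an estimator that uses
higher moments.

One such estimator is the second-order least squares estimator ($\SLS$) of Wang and Leblanc
\citep{wang2008}, which exploits skewness; its optimal designs were studied in
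\citep{gao2014,bose2015}. Another is Kunchenko's Polynomial Maximization Method
\citep{kunchenko2002}, whose degree-$S$ member $\PMM_S$ solves a polynomial estimating equation of
degree $S$.

Zabolotnii \citep{Z} posed the design problem for $\PMM_S$ when the variance is constant but the
higher cumulants change with the dose. The main theorem of that paper is an \emph{order dichotomy}
\citep[Theorem~3]{Z}: for symmetric errors the optimal design cannot move at degree two, and it can
move at degree three. It is paired with a \emph{degeneracy dichotomy} \citep[Theorem~2]{Z} between
constant and non-constant reduction fields. Most of the work lies in two places. One is the limit
law of the degree-three root with estimated coefficients \citep[Appendix~C]{Z}. The other is the
fact that a design really moves, which is obtained by numerical optimisation and a check on a grid
\citep[Example~1]{Z}. We replace each by a short calculation and prove both dichotomies in full.

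\paragraph{Contributions}
\begin{itemize}
\item In every sample the degree-three root is the sample mean minus a multiple of the third
central sample moment, up to an explicit cubic error. Its limit law is then immediate
(Lemmas~\ref{lem:cubic} and~\ref{lem:g3}).
\item We improve the $\OLS$ $A$-optimal design by an explicit reweighting, without computing its
interior point or its weights (Theorem~\ref{thm:dichotomy}(c)). Separation for the Beta family
reduces to $2312/2375\ne3/10$.
\item We deduce the order dichotomy (Theorem~\ref{thm:main}). The only outside results it needs are
the law of large numbers, the central limit theorem and Slutsky's lemma.
\end{itemize}

\paragraph{Positioning}
The problem, the two dichotomies and the Beta example are from \citep{Z}, which contains the only
earlier proof we know. We use its definitions and none of its results. The formula for $g_3$ is
older (see \citep[\S2.2]{estempmm}), and its reading as one minus a squared correlation with a
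Hermite polynomial is in \citep[Lemma~2(b)]{Z}. Correcting a mean by regression on the central
sample moments goes back at least to Kagan, Klebanov and Fintushal \citep{kagan1974}; see
\citep[\S7]{kagan2012}. Related regression estimators appear in \citep{newey1988,im2008}, and a
one-step form of $\PMM_2$ in \citep{pmmfp}. Bounds on the roots of trinomials are a classical subject
\citep{melman2012}, and we claim no priority for Lemma~\ref{lem:cubic} as a fact about cubics. On
the design side we use three standard ideas, each derived where it is needed: the directional
derivative of the equivalence theorem \citep{kiefer1960}, the counting of double zeros
\citep{karlin1966}, and square-root weights on a minimal support \citep{pukelsheim1991}. What we add
is the shorter route that these ideas provide.

\section{Background}
\label{sec:background}

\subsection{The model and the design criteria}

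Let $y_i=\bef(x_i)^\top\btheta+e_i$, $i=1,\dots,N$, with $\bef(x)=(1,x,x^2)^\top$ and doses $x_i$ in
$\mathcal X=[0,1]$. The errors are independent, with mean zero, common variance $\sigma^2>0$ and a
law that depends only on the dose. Write $m_j=\E e^j$, suppressing the dose. For a symmetric law the
standardised cumulants of orders four and six are
\[
\gamma_4=m_4/\sigma^4-3,\qquad \gamma_6=m_6/\sigma^6-15m_4/\sigma^4+30 .
\]

\begin{assumption}[Degree $S$]
\label{ass:S}
At each dose $\E e^{2S}<\infty$, and the support of $e$ has more than $S$ points.
\end{assumption}

This is the standing assumption of \citep{Z}. It gives $0<\E P(e)^2<\infty$ for every non-zero
polynomial $P$ of degree at most $S$.

A design $\xi$ is a probability measure on $\mathcal X$. When its support is finite we write $x_k$
for the support points and $w_k>0$ for their weights. The $\OLS$ information is
$\bM(\xi)=\int\bef\bef^\top d\xi$. A design is $A$-optimal for $\bM$ if it minimises
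$\tr\bM(\xi)^{-1}$, taken to be $+\infty$ at singular matrices, and $D$-optimal if it maximises
$\det\bM(\xi)$.

\subsection{The three estimators}
\label{sec:estimators}

The locally-adaptive $\PMM_S$ fits a location in each stratum (the observations at one dose) and
pools the fits by weighted least squares. For a stratum $y_1,\dots,y_n$ put $r_i=y_i-\bar y$ and
$\hat m_j=n^{-1}\sum_ir_i^j$.

At degree two, the location $\hat\mu$ and the stratum variance $\hat s^2$ solve
\begin{equation}
\label{eq:pmm2}
\sum_i(y_i-\hat\mu)=0,\qquad \sum_i(y_i^2-\hat\mu^2-\hat s^2)=0 .
\end{equation}

At degree three, with symmetry imposed, $\hat\mu$ is a real root $z$ nearest to $\bar y$ of
\begin{equation}
\label{eq:pmm3}
\frac1n\sum_i(y_i-z)\{\hat\kappa-(y_i-z)^2\}=0,\qquad
\hat\kappa=\frac{\hat m_6-3\hat m_2\hat m_4}{\hat m_4-3\hat m_2^2},
\end{equation}
with the convention $\hat\mu=\bar y$ if $\hat m_4=3\hat m_2^2$.

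The global conditional $\SLS$ uses all doses at once. Let $\mathbf A(x)$ be the inverse of the
covariance matrix of $(e,\,e^2-\sigma^2)$ at dose $x$, treated as known. With
$\rho_i=y_i-\bef(x_i)^\top\hat\btheta$, the estimates $(\hat\btheta,\hat\sigma^2)$ solve
\begin{equation}
\label{eq:slse}
\sum_{i=1}^N\begin{pmatrix}\bef(x_i)&\mathbf 0\\0&1\end{pmatrix}\mathbf A(x_i)
\begin{pmatrix}\rho_i\\ \rho_i^2-\hat\sigma^2\end{pmatrix}=\mathbf 0 .
\end{equation}
Its designs are compared in \citep{Z} through the matrix
\begin{equation}
\label{eq:I2}
\mathbf I_2(\xi)=\int A_{11}\bef\bef^\top d\xi
-\frac{\big(\int A_{12}\bef\,d\xi\big)\big(\int A_{12}\bef\,d\xi\big)^\top}{\int A_{22}\,d\xi}.
\end{equation}

\section{The reduction field and the information matrix}
\label{sec:info}

\begin{definition}[Reduction field]
The degree-$S$ fit has \emph{reduction} $g_S(x)$ if
$\sqrt n(\hat\mu-\mu)\dto N(0,\sigma^2g_S(x))$ in the stratum at $x$, where
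$\mu=\bef(x)^\top\btheta$. For a positive function $g$ on $\mathcal X$ put
\[
\bM_g(\xi)=\int g^{-1}\,\bef\bef^\top d\xi .
\]
A $\PMM_S$-optimal design is one that is optimal for $\bM_{g_S}$.
\end{definition}

If $g$ is continuous, the matrices $\bM_g(\xi)$ form a compact set, so $A$- and $D$-optimal designs
exist. We now compute $g_3$.

\begin{lemma}[The smallest root of a cubic]
\label{lem:cubic}
For all real $u$ and $b$ the equation $t=u+bt^3$ has a real root. Every real root $t$ of least
absolute value satisfies $|t-u|\le27|b||u|^3$.
\end{lemma}

\begin{proof}
For $q(t)=t-u-bt^3$ we have
\[
q(-3u)=-4u+27bu^3=-8\,q(3u/2).
\]
So $q$ has a zero in the closed interval with endpoints $-3u$ and $3u/2$. Hence $|t|\le3|u|$ and
$|t-u|=|b||t|^3\le27|b||u|^3$.
\end{proof}

\begin{lemma}[The degree-three fit is a corrected mean]
\label{lem:g3}
For a symmetric error law satisfying Assumption~\ref{ass:S} with $S=3$, the fit \eqref{eq:pmm3} has
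reduction
\begin{equation}
\label{eq:g3}
g_3=1-\frac{\gamma_4^2}{6+9\gamma_4+\gamma_6}\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
Put $H=e^3-3\sigma^2e$ and $\hat H_i=r_i^3-3\hat m_2r_i$. Consider the regression slope of $e$ on
$H$ and its sample version (with $0/0=0$),
\[
b=\frac{\E[eH]}{\E H^2},\qquad
\hat b=\frac{\sum_ir_i\hat H_i}{\sum_i\hat H_i^2}
=\frac{\hat m_4-3\hat m_2^2}{\hat m_6-6\hat m_2\hat m_4+9\hat m_2^3}.
\]
If $\hat b\ne0$, then $\hat\kappa-3\hat m_2=1/\hat b$. Since $\sum_ir_i=0$, the substitution
$z=\bar y+t$ turns \eqref{eq:pmm3} into $t^3-(\hat\kappa-3\hat m_2)t-\hat m_3=0$, that is,
\[
t=-\hat b\,\hat m_3+\hat b\,t^3 .
\]
If $\hat b=0$, this equation gives $t=0$, which is the convention in \eqref{eq:pmm3}. By
Lemma~\ref{lem:cubic}, in every sample,
\begin{equation}
\label{eq:key}
\big|\hat\mu-(\bar y-\hat b\,\hat m_3)\big|\le27\,\hat b^4\,|\hat m_3|^3 .
\end{equation}

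By the law of large numbers, $\hat m_2\to\sigma^2$ and $\hat b\to b$. By symmetry $\E H=0$, so the
sample averages $\bar e$ and $\bar H$ are $O_p(n^{-1/2})$. Averaging the cubes of $e_i=r_i+\bar e$
gives
\[
\hat m_3=\bar H+3(\sigma^2-\hat m_2)\bar e-\bar e^3=\bar H+o_p(n^{-1/2}).
\]
Thus \eqref{eq:key} yields $\hat\mu-\mu=\bar e-b\bar H+o_p(n^{-1/2})$. By the central limit theorem,
$\sqrt n(\hat\mu-\mu)$ has a centred normal limit with variance
\[
\E(e-bH)^2=\sigma^2-(\E[eH])^2/\E H^2 .
\]
This is positive, because $e-bH$ is a non-zero polynomial in $e$ of degree at most three. Finally,
$\E[eH]=\sigma^4\gamma_4$ and $\E H^2=m_6-6\sigma^2m_4+9\sigma^6=\sigma^6(6+9\gamma_4+\gamma_6)$.
\end{proof}

The last step of the estimation theory is the usual weighted least-squares calculation, as in
\citep[Proposition~1]{Z}.

\begin{proposition}[Pooling]
\label{prop:pool}
Let $\xi$ have finite support and non-singular $\bM(\xi)$. Suppose that the stratum sizes satisfy
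$n_k/N\to w_k$ and that the stratum fits $\hat\mu_k$ have reductions $g(x_k)>0$. Let $\hat\btheta$
minimise $\sum_k(n_k/\hat g_k)\{\hat\mu_k-\bef(x_k)^\top\btheta\}^2$, where $\hat g_k$ is $g(x_k)$
or a positive consistent estimate of it. Then
$\sqrt N(\hat\btheta-\btheta)\dto N(\mathbf 0,\sigma^2\bM_g(\xi)^{-1})$.
\end{proposition}

\begin{proof}
With $\hat v_k=n_k/(N\hat g_k)$ and $\bef_k=\bef(x_k)$, the normal equations read
\[
\Big(\sum_k\hat v_k\bef_k\bef_k^\top\Big)\sqrt N(\hat\btheta-\btheta)
=\sum_k\hat v_k\bef_k\,\sqrt N(\hat\mu_k-\bef_k^\top\btheta).
\]
As $\hat v_k\to w_k/g(x_k)$, the matrix on the left tends to the non-singular $\bM_g(\xi)$. The
strata are independent, so the right side tends in law to $N(\mathbf 0,\sigma^2\bM_g(\xi))$.
Slutsky's lemma completes the proof.
\end{proof}

\section{Why does the design move? The two dichotomies}
\label{sec:dichotomy}

Parts (a) and (b) of the next theorem are \citep[Theorem~2]{Z}, and their proofs hold for any
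$\mathcal X\subset\R$. Non-proportional information matrices can still share an optimal design, so
(b) alone does not give separation. Part (c) supplies it.

\begin{theorem}[Degeneracy dichotomy and a separation criterion]
\label{thm:dichotomy}
Let $g$ be a positive function on $\mathcal X$, for example $g_S$ at any degree.
\begin{enumerate}
\item[(a)] If $g$ equals a constant $g_0$ on the support of $\xi$, then $\bM_g(\xi)=\bM(\xi)/g_0$.
If $g$ is constant on $\mathcal X$, then $\bM_g$ and $\bM$ have the same optimal designs under every
positively homogeneous criterion, including $D$, $A$, $c$ and Kiefer's $\Phi_q$.
\item[(b)] If $\xi$ has at most five support points and $g$ is not constant on them, then
$\bM_g(\xi)$ is not proportional to $\bM(\xi)$.
\item[(c)] Let $\xi$ be $A$-optimal for $\bM$ on $[0,1]$. Its support is $\{0,\tau,1\}$ for some
$\tau\in(0,1)$. The design $\xi'$ on the same points with weights proportional to $w_k\sqrt{g(x_k)}$
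satisfies
\begin{equation}
\label{eq:gain}
\tr\bM_g(\xi)^{-1}-\tr\bM_g(\xi')^{-1}=\tr\bM(\xi)^{-1}\cdot\Var_\xi\big(\sqrt g\,\big).
\end{equation}
In particular, if $g(0)\ne g(1)$, no design is $A$-optimal for both $\bM$ and $\bM_g$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The constant comes out of the integral. If it is the same for all designs, it multiplies a
homogeneous criterion by a fixed positive factor.

(b) Fix a support point $x_k$. The product $\prod_{j\ne k}(x-x_j)$ has at most four factors, so it
is a product of two polynomials of degree at most two, say $\mathbf u^\top\bef(x)$ and
$\mathbf v^\top\bef(x)$. It vanishes at every support point except $x_k$. Hence
$\mathbf u^\top\bM\mathbf v\ne0$ and $\mathbf u^\top\bM_g\mathbf v=\mathbf u^\top\bM\mathbf v/g(x_k)$.
So $\bM_g=\lambda\bM$ would force $1/g(x_k)=\lambda$ for every $k$.

(c) Put $\bM=\bM(\xi)$ and $T=\tr\bM^{-1}$. The derivative of $\tr\bM((1-s)\xi+s\delta_x)^{-1}$ at
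$s=0$ is
\[
\phi(x)=T-\|\bM^{-1}\bef(x)\|^2 ,
\]
a quartic with negative leading coefficient. Optimality gives $\phi\ge0$ on $[0,1]$. Since
$\int\phi\,d\xi=0$, it vanishes on the support. Two interior support points $\tau,\tau'$ would be
double zeros, making $\phi$ a negative multiple of $(x-\tau)^2(x-\tau')^2$, which contradicts
$\phi\ge0$. A non-singular $\bM$ needs at least three points, so the support is $\{0,\tau,1\}$.

Let $\bl_1,\bl_2,\bl_3$ be the dual basis, $\bl_j^\top\bef(x_k)=\delta_{jk}$. Then
$\bM\bl_k=w_k\bef(x_k)$, so $\phi(x_k)=0$ says that $\|\bl_k\|^2=Tw_k^2$. A design $\eta$ with
weights $v_k>0$ on these points has $\bM_g(\eta)^{-1}=\sum_k\{g(x_k)/v_k\}\bl_k\bl_k^\top$, and
therefore
\[
\tr\bM_g(\eta)^{-1}=T\sum_k\frac{w_k^2\,g(x_k)}{v_k}.
\]
This equals $T\int g\,d\xi$ for $\eta=\xi$ and $T\big(\int\sqrt g\,d\xi\big)^2$ for $\eta=\xi'$.
Subtracting gives \eqref{eq:gain}, whose right side is positive if $g(0)\ne g(1)$.
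\end{proof}

\begin{example}[The Beta field]
\label{ex:beta}
In \citep{Z} the error at $x$ is a $\mathrm{Beta}(a,a)$ variable $B$ with $a=8-7x$, centred and
scaled to unit variance. Put $\nu=2a+1=17-14x$. As $(2B-1)^2$ has the $\mathrm{Beta}(\tfrac12,a)$
law, $\E(2B-1)^{2j}=\prod_{i=0}^{j-1}(2i+1)/(\nu+2i)$. After scaling,
\[
m_4=\frac{3\nu}{\nu+2},\qquad m_6=\frac{15\nu^2}{(\nu+2)(\nu+4)},
\]
and \eqref{eq:g3} becomes
\begin{equation}
\label{eq:beta}
\frac1{g_3}=1+\frac{(m_4-3)^2}{m_6-m_4^2}=1+\frac6{\nu^2}\Big(1+\frac5{\nu-1}\Big).
\end{equation}
Thus $g_3$ is smooth with $g_3'<0$ on $[0,1]$, and $g_3(0)=2312/2375$ while $g_3(1)=3/10$.
\end{example}

We can now prove the main theorem, which is \citep[Theorem~3]{Z} with a separation criterion added.

\begin{theorem}[Order dichotomy]
\label{thm:main}
Let the errors be symmetric at every dose, with common variance $\sigma^2$ and any kurtosis field.
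\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:S} with $S=2$, the locally-adaptive $\PMM_2$ and the global
conditional $\SLS$ both return the $\OLS$ estimate of $\btheta$. For every design,
$\bM_{g_2}(\xi)=\bM(\xi)$ and $\mathbf I_2(\xi)=\sigma^{-2}\bM(\xi)$. Both estimators have the
optimal designs of $\OLS$, whatever the criterion.
\item[(ii)] Under Assumption~\ref{ass:S} with $S=3$, the degree-three fit, with scale and shape
estimated in the stratum, has reduction
\[
g_3(x)=1-\frac{\gamma_4(x)^2}{6+9\gamma_4(x)+\gamma_6(x)} .
\]
On a non-singular design with finite support, the pooled estimator has a normal limit law with
covariance $\sigma^2\bM_{g_3}(\xi)^{-1}$. If $\xi$ has at most five support points and $g_3$ is not
constant on them, $\bM_{g_3}(\xi)$ is not proportional to $\bM(\xi)$. If $g_3(0)\ne g_3(1)$, as for
the Beta field, no design is $A$-optimal for both $\PMM_3$ and $\OLS$.
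\end{enumerate}
For these estimators and symmetric errors, three is therefore the least degree at which the optimal
design can move.
\end{theorem}

\begin{proof}
(i) The first equation of \eqref{eq:pmm2} gives $\hat\mu=\bar y$. So $g_2\equiv1$, and pooling the
stratum means with weights $n_k$ is $\OLS$. For the $\SLS$, the covariance of $e$ and $e^2$ is
$m_3=0$, so $A_{12}\equiv0$ and $A_{11}\equiv\sigma^{-2}$. The first block of \eqref{eq:slse} is then
$\sum_i\bef(x_i)\rho_i=\mathbf 0$, the normal equations of $\OLS$, and the last equation only
determines $\hat\sigma^2$. Also \eqref{eq:I2} reduces to $\sigma^{-2}\bM(\xi)$, the precision of
$\OLS$.

(ii) The reduction is Lemma~\ref{lem:g3}, and the pooled limit is Proposition~\ref{prop:pool}. The
remaining claims are Theorem~\ref{thm:dichotomy}(b) and (c) with $g=g_3$, and
Example~\ref{ex:beta}.
\end{proof}

The proof is now complete. The following remarks are by-products.

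\begin{remark}[The $D$-criterion]
The support argument in Theorem~\ref{thm:dichotomy}(c) applies to a design that is $D$-optimal for
$\bM$, with $\phi=3-\bef^\top\bM^{-1}\bef$ the derivative of $-\log\det$. On $\{0,\tau,1\}$ we have
$\det\bM_g=\tau^2(1-\tau)^2\prod_kw_k/g(x_k)$. For $g\equiv1$ optimality forces $\tau=\frac12$, and
there the $\tau$-derivative of $\log\det\bM_g$ is $-g'(\frac12)/g(\frac12)$. By \eqref{eq:beta} this
is non-zero for the Beta field, so the $D$-optimal designs differ too.
\end{remark}

\begin{remark}[The choice of coefficient]
With a fixed $\kappa\ne3\sigma^2$ in place of $\hat\kappa$, the proof of Lemma~\ref{lem:g3} applies
with $\hat b=1/(\kappa-3\hat m_2)$, which is defined with probability tending to one. The limiting
variance is $\E(e-b'H)^2$ with $b'=1/(\kappa-3\sigma^2)$. The regression slope $b$ minimises this
quadratic in $b'$, so no fixed $\kappa$ does better than $\hat\kappa$.
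\end{remark}

\begin{remark}[Local asymmetry]
The bound \eqref{eq:key} holds for all data, so it also gives the limit in
\citep[Proposition~4]{Z}. There the errors have centred laws $P_n$ with bounded absolute moments of
order $6+\delta$ and with $\sqrt n\,m_3(P_n)\to\sigma^3h$, and their first six moments converge to
those of a law as in Lemma~\ref{lem:g3}. The weak law for triangular arrays gives the same expansion
$\hat\mu-\mu=\bar e-b\bar H+o_p(n^{-1/2})$. Since now $\sqrt n\,\E H\to\sigma^3h$, Lyapunov's central
limit theorem gives $\sqrt n(\hat\mu-\mu)\dto N(-b\sigma^3h,\ \sigma^2g_3)$.
\end{remark}

\section{Numerical check}
\label{sec:numerical}

No proof above depends on this section. For the $\OLS$ $A$-optimal design and the Beta field,
\citep[Example~1]{Z} reports $\tau=0.4998$, a sensitivity $g^{-1}\bef^\top\bM_g^{-2}\bef$ of $131.8$
at $x=0$, and $\tr\bM_g^{-1}=110.4$. By the proof of Theorem~\ref{thm:dichotomy}(c), the last two
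quantities are $Tg(0)$ and $T\int g\,d\xi$. Rounding $\tau$ to $\frac12$ gives
$\|\bl_k\|^2=14,\,32,\,5$ and $T\approx(\sqrt{14}+\sqrt{32}+\sqrt5)^2\approx135.36$, and both
reported values are recovered. The reweighting in \eqref{eq:gain} alone improves the criterion by a
factor of about $1.035$. The factor $1.048$ found in \citep{Z} also moves the interior dose.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{Where the proof is simpler}
Table~\ref{tab:compare} compares the two routes. In the estimation step the saving comes from
centring the cubic at the sample mean, which removes its quadratic term exactly. The root can then
be bounded before any probability enters, so it is immaterial that the coefficient was estimated
from the same data. In the design step the saving comes from $\|\bl_k\|^2=Tw_k^2$, which eliminates
the unknown interior point from the comparison.

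\begin{table}[ht]
\centering
\caption{The steps behind the order dichotomy, in \citep{Z} and here.}
\label{tab:compare}
{\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.24\textwidth}
>{\raggedright\arraybackslash}p{0.40\textwidth}>{\raggedright\arraybackslash}p{0.25\textwidth}}
\toprule
Step & In \citep{Z} & Here\\
\midrule
Existence, consistency and rate of the root & Limiting sign change, then an expansion that is solved
for the rate (Lemma~2(a)) & $q(-3u)=-8q(3u/2)$\\
Estimated scale and shape & Second pass through both arguments (Lemma~2(c)) & No separate step\\
Value of $g_3$ & Minimisation of a rational function with a pole (Lemma~2(b)) & A residual variance\\
Doses with $\gamma_4=0$ & General-degree lemma (Lemma~3) & Included, as $b=0$\\
Conditional $\SLS$ & Sandwich formula and Schur complement (Proposition~3) & It equals $\OLS$\\
Separation for the Beta field & Numerical optimisation and a grid of $2\times10^5$ points
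(Example~1) & Identity \eqref{eq:gain} and $g_3(0)\ne g_3(1)$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{What is unchanged}
The pooling, the scale invariance in Theorem~\ref{thm:dichotomy}(a), and the observations that
\eqref{eq:pmm2} returns the mean and that $\mathbf A$ is diagonal are essentially as in \citep{Z}.
They are included for completeness. Our proof of Theorem~\ref{thm:dichotomy}(b) is the dual form of
the Vandermonde argument given there.

\paragraph{What is not covered}
The condition $g(0)\ne g(1)$ is a sufficient condition only, and it is proved for the quadratic
model. As in the propositions of \citep{Z}, the covariances are those of limit laws, and convergence
of finite-sample moments is not asserted. We do not revisit the results of \citep{Z} on the
conditional $\SLS$ with skewed errors or on designs built from a pilot sample, which lie outside the
two theorems.

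\section{Conclusion}

For symmetric errors the two second-order estimators are least squares. The third-order fit
corrects each stratum mean by its third central moment, and the gain depends on the shape of the
error law at that dose. Once the gains at the two ends of the dose range differ, an explicit
reweighting improves on the least-squares $A$-optimal design. These three facts make up the order
dichotomy.

\appendix
\section{The stratum limit at other degrees}

Neither theorem needs this appendix. It shows that Proposition~\ref{prop:pool} applies at every
degree, as stated in \citep[Lemma~3]{Z}. Lemma~\ref{lem:cubic} is special to cubics, so here we use a
condensed form of the sign-change argument of \citep{Z}, a method that goes back to Cram\'er
\citep{cramer1946}.

With the shape unrestricted, the equation of \citep{Z} is
$\sum_i\sum_{j\le S}k_j\{(y_i-z)^j-\hat m_j\}=0$. It has the root $\bar y$, so $g_S=1$.

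Now let $e$ be symmetric and satisfy Assumption~\ref{ass:S}. With $j,l$ running over the odd integers
from $1$ to $S$, put $\mathbf F=(m_{j+l})$, which is positive definite, and
\[
\mathbf d=(j\,m_{j-1}),\qquad \mathbf k=\mathbf F^{-1}\mathbf d,\qquad
J=\mathbf d^\top\mathbf k=\mathbf k^\top\mathbf F\mathbf k>0 .
\]
Let $\hat{\mathbf k}$ be the same vector computed from the central sample moments. It is defined
with probability tending to one and converges to $\mathbf k$. With symmetry imposed, $\hat\mu$ is a
real root nearest to $\bar y$ of $\sum_i\sum_j\hat k_j(y_i-z)^j=0$, or $\bar y$ if $\hat{\mathbf k}$
is undefined.

\begin{lemma}[Odd-power fit]
This fit has reduction $g_S=1/(\sigma^2J)\in(0,1]$.
\end{lemma}

\begin{proof}
Write $G(s)=n^{-1}\sum_i\sum_j\hat k_j(e_i-s)^j=G(0)-sR(s)$. The odd moments vanish, so
$\sqrt n\,G(0)\dto N(0,J)$. The coefficients of the polynomial $R$ converge in probability, and its
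constant term tends to $J$. Hence $R(s_n)\to J$ for every random sequence $s_n=o_p(1)$.

For $s_n=2G(0)/J$ this gives $G(s_n)=G(0)\{-1+o_p(1)\}$. With probability tending to one, $G$
therefore has a root between $0$ and $s_n$, and then $\hat s=\hat\mu-\mu$, the root nearest to
$\bar e$, satisfies $|\hat s|\le|s_n|+2|\bar e|$. So $\hat s=o_p(1)$, and
$\sqrt n\,\hat s=\sqrt n\,G(0)/R(\hat s)\dto N(0,1/J)$.

Finally $\E[e\sum_jk_je^j]=d_1=1$, so $\sigma^2J\ge1$ by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
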